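# A SHORT PROOF OF LINEAR DISTORTION FOR UNCLIPPED RLHF, WITH THE SHARP CONSTANT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Reinforcement learning from human feedback (RLHF) summarizes the comparisons of many users by one reward, which it maximizes over a Kullback–Leibler (KL) ball. Its distortion is the factor by which the resulting average utility falls short of the best in that ball. When comparisons are sampled from the KL reference, Anonymous (2026) proves that unclipped population RLHF has distortion at most $C_0\kappa(\beta)$ at every budget. Here $\beta$ is the Bradley–Terry temperature, $\kappa(\beta)=\beta/[2\tanh(\beta/2)]$, and $C_0\approx2.525$. We give a shorter, self-contained proof that yields the stronger bound $2\kappa(\beta)$. A known lower bound for the Borda rule shows that the constant $2$ is optimal. The proof rests on a dichotomy. If the policy is weakly tilted, its budget is too small for any competitor to gain much. If it is strongly tilted, it dominates the corresponding tilt toward win probability.

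## 1 INTRODUCTION

RLHF learns a scalar reward from pairwise comparisons and moves a reference policy toward high reward, subject to a KL budget (Christiano et al., 2017). When users disagree, the learned reward need not track their average utility. Gölz et al. (2025) measure the loss by distortion and show that it can be exponential in the temperature $\beta$. They leave open the case in which the comparisons are sampled from the reference policy.

In that case, Oko et al. (2026) obtain a linear bound for a clipped reward and a quadratic bound without clipping. Anonymous (2026) proves the linear bound $C_0\kappa(\beta)$ without clipping, where $C_0=2/z_0$ and $e^{z_0}+z_0=3$. This is the only earlier proof that we know of.

That proof compares the best feasible win score with the scores under the RLHF policy, up to an error given by a log moment-generating function. It needs an interpolation between two log normalizers to establish the comparison, a second-moment estimate to control the error, and an optimization over a free parameter to combine the bounds. We show that the error term can be avoided, and with it all three steps.

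### 1.1 Our Contributions

We reprove Theorem 1 of Anonymous (2026) under the same hypotheses, including all budgets and all ways of breaking ties.

- **A simpler argument.** Beyond the standard optimality conditions, we use only convexity, the Gibbs variational identity, and the exchange of two independent samples. The new steps are to apply the Gibbs identity directly to utility when the tilt is weak, and to compare two policies by their likelihood ratio when it is strong.
- **The sharp constant.** The argument gives $2\kappa(\beta)$ with no parameter to tune. No smaller multiple of $\kappa(\beta)$ is valid for all temperatures and budgets.

### 1.2 Related Work

**Distortion without a KL constraint.** Unconstrained RLHF selects a Borda winner (Siththaranjan et al., 2024). Halpern et al. (2026) trace the likelihood identity behind this fact to Zermelo. The distortion of Borda is at least $(1-o(1))\beta$ (Gölz et al., 2025, Theorem 5) and at most $2\kappa(\beta)$ (Alipour & Goyal, 2026, Theorem 7.1). Our theorem extends this upper bound, unchanged, to every KL budget.

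**The earlier proof for unclipped RLHF.** We keep several ideas of Anonymous (2026): the convex transform $\chi$, the baseline $P$, the monotonicity of reward minus score, and the division into cases at multiplier one. Lemma 3 is a slightly weaker form of that paper's utility bounds, with a shorter proof. The first half of Lemma 2 adapts its argument for multipliers at most one so that it covers all multipliers. Everything we use is proved below. Its normalizer comparison (Equation 30), its moment-generating function bound (Lemma 4), and its balancing of coefficients are not needed.

**Variational and association inequalities.** The Gibbs identity is classical, and Mroueh (2024) uses the resulting inequality to bound reward gains in alignment. Exchanging two samples is the usual proof of Chebyshev's inequality for similarly ordered sequences (Hardy et al., 1952).

## 2 Model and Main Result

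We use the setting of Anonymous (2026). There are $m$ alternatives, and a random user has utilities $u\in[0,1]^m$ with law $\mathcal D$. Write $f_x=\mathbb E u_x$ for the mean utility of $x$.

**Comparisons and reward.** Both members of a compared pair are sampled independently from a full-support distribution $\mu$. With $\sigma(v)=1/(1+e^{-v})$ and $\beta>0$, alternative $x$ beats $y$ with probability $p_{xy}=\mathbb E_u\sigma(\beta(u_x-u_y))$. The reward $r\in\mathbb R^m$ maximizes

$$\mathcal L(r)=\sum_{x,y}\mu_x\mu_y\big[p_{xy}\log\sigma(r_x-r_y)+(1-p_{xy})\log\sigma(r_y-r_x)\big].\tag{1}$$

**Policies and distortion.** Given $\tau\in[0,\infty]$, a distribution $\pi$ on the alternatives is *feasible* if $\mathrm{KL}(\pi\|\mu)\le\tau$. Let

$$q\in\arg\max_{\pi\text{ feasible}}\mathbb E_\pi r,\qquad V=\max_{\pi\text{ feasible}}\mathbb E_\pi f.\tag{2}$$

Let $D^\star(\beta,\tau)$ be the supremum of $V/\mathbb E_qf$ over all $m,\mu,\mathcal D$ with $\mathbb E_\mu f>0$ and all choices of $q$.

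**Theorem 1** (Distortion at every budget)**.** *For all $\beta>0$ and $\tau\in[0,\infty]$,*

$$D^\star(\beta,\tau)\le2\kappa(\beta)=\frac{\beta}{\tanh(\beta/2)}.\tag{3}$$

Since $e+1>3$, we have $z_0<1$ and $C_0>2$. Thus (3) implies $D^\star(\beta,\tau)\le C_0\kappa(\beta)$. In the other direction, Gölz et al. (2025, Theorem 5) show that $D^\star(\beta,\infty)\ge(1-o(1))\beta$ as $\beta\to\infty$. Because $2\kappa(\beta)\sim\beta$, the uniform constant $2$ cannot be lowered. This does not assert tightness at each temperature: Corollary 7 of Anonymous (2026) gives a smaller bound when $\kappa(\beta)<1/(e-2)$.

**Proof overview.** Section 3 shows that one quantity $Y$ bounds either the budget or half of the best feasible win score. Section 4 shows that, for a baseline $P$, we have $\beta\mathbb E_qf\ge P+Y$, while in either case $\beta V\le2\kappa(\beta)(P+Y)$.

## 3 Two Bounds over the KL Ball

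### 3.1 Win Scores and Exponential Tilts

Put $h(v)=4\sigma(v)-2=2\tanh(v/2)$. This function is odd, increasing, $1$-Lipschitz, and concave on $[0,\infty)$. Its range is $(-2,2)$, and $\kappa:=\kappa(\beta)=\beta/h(\beta)$. The *win score* of $x$ is

$$s_x:=\mathbb E_{y\sim\mu}h(r_x-r_y)=\mathbb E_{u\sim\mathcal D,\,y\sim\mu}h(\beta u_x-\beta u_y),\tag{4}$$

where the equality is the first-order condition for (1) (Appendix A). Call a vector $w$ *reward-ordered* if $r_x\ge r_y$ implies $w_x\ge w_y$. Since $0\le h'\le1$, both $s$ and $r-s$ are reward-ordered.

Define $\chi(v)=v$ on $(-2,0]$ and $\chi(v)=h^{-1}(v)$ on $[0,2)$. Its derivative $1/(1-\max\{v,0\}^2/4)$ is positive and nondecreasing, so $\chi$ is increasing and convex. Moreover,

$$\chi(v)\ge v,\qquad\chi(h(v))=\max\{v,h(v)\}.\tag{5}$$

**The Gibbs identity.** For $g\in\mathbb R^m$, let $\mu^g$ be the distribution proportional to $\mu_xe^{g_x}$. Expanding the logarithm gives, for every distribution $\pi$,

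$$\mathbb E_\pi g-\mathrm{KL}(\pi\|\mu)=\log\mathbb E_\mu e^g-\mathrm{KL}(\pi\|\mu^g).\tag{6}$$

The left side is therefore at most $\log\mathbb E_\mu e^g$, with equality exactly when $\pi=\mu^g$.

**Exchanging samples.** Let $w$ be reward-ordered, and let $A_{xy}=-A_{yx}$ be nonnegative whenever $r_x\ge r_y$. If $x,y$ are independent with a common distribution, then

$$\mathbb E[w_xA_{xy}]=\tfrac12\mathbb E[(w_x-w_y)A_{xy}]\ge0.\tag{7}$$

### 3.2 Bounding the Budget and the Best Score

Set $Y=\mathbb E_q\chi(s)$ and $S=\max_{\pi\text{ feasible}}\mathbb E_\pi s$.

**Lemma 2** (Budget and score bounds)**.** *If $q=\mu^{\lambda r}$ with $\lambda>0$ and $\mathrm{KL}(q\|\mu)=\tau$, then*

$$\tau\le\max\{1,\lambda\}\,Y,\qquad S\le Y+\tau/\lambda.\tag{8}$$

*Proof.* Shift $r$ so that $\mathbb E_\mu e^{\lambda r}=1$, which changes neither $q$ nor $s$. Then $q_x=\mu_xe^{\lambda r_x}$ and $\tau=\lambda\mathbb E_qr$. Let $\gamma=\min\{1,\lambda\}$, so that $\mathbb E_\mu e^{\gamma r}\le1$ by Jensen's inequality. For $a>0$, the map $b\mapsto a/(a+b)$ is convex and decreasing on $(0,\infty)$. Hence

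$$t_x:=\mathbb E_{y\sim\mu}h(\gamma(r_x-r_y))=\mathbb E_{y\sim\mu}\frac{4e^{\gamma r_x}}{e^{\gamma r_x}+e^{\gamma r_y}}-2\ge\frac{4e^{\gamma r_x}}{e^{\gamma r_x}+1}-2=h(\gamma r_x).$$

By (5), $\chi(t_x)\ge\gamma r_x$. The tangent to $\chi$ at $t_x$ now gives

$$Y\ge\gamma\mathbb E_qr+\mathbb E_q[\chi'(t)(s-t)].$$

The last term is nonnegative by (7), applied under $\mu$ with $w_x=e^{\lambda r_x}\chi'(t_x)$ and $A_{xy}=h(r_x-r_y)-h(\gamma(r_x-r_y))$. Indeed, both factors of $w$ are positive and reward-ordered, and $A$ has the required sign because $\gamma\le1$. Thus $Y\ge\gamma\tau/\lambda$, which is the first bound.

For the second, let $\nu=\mu^{\lambda s}$. By (6), every feasible $\pi$ satisfies

$$\lambda\mathbb E_\pi s-\tau\le\lambda\mathbb E_\nu s-\mathrm{KL}(\nu\|\mu)\le\lambda\mathbb E_\nu s.$$

The ratio $w=q/\nu$ is proportional to $e^{\lambda(r-s)}$, so it is reward-ordered. Applying (7) under $\nu$ with $A_{xy}=s_x-s_y$ gives $\mathbb E_\nu s\le\mathbb E_qs$, and $\mathbb E_qs\le Y$ by (5). □

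## 4 From the Two Bounds to Distortion

Define the baseline $P=\mathbb E_{u\sim\mathcal D,\,y\sim\mu}h(\beta u_y)$.

**Lemma 3** (Scores and utilities)**.** *We have $\beta\mathbb E_\mu f\le\kappa P$, and every alternative $x$ satisfies*

$$P+\chi(s_x)\le\beta f_x\le\kappa(2P+s_x).\tag{9}$$

*Proof.* For $a,b\in[0,\beta]$,

$$a\le\kappa h(a),\qquad h(a)\le2h(b)+h(a-b),\qquad\chi(h(a-b))\le a-h(b).\tag{10}$$

The first inequality is concavity of $h$ on $[0,\beta]$. For $a\ge b$, the second follows from $h(a)\le h(b)+h(a-b)$, again by concavity and $h(0)=0$. For $a<b$, it reads $h(a)+h(b-a)\le2h(b)$ and follows from monotonicity. The third follows from (5), since the Lipschitz property gives both $h(b)\le b$ and $h(a-b)-h(-b)\le a$.

Now take $a=\beta u_x$ and $b=\beta u_y$, average over $u\sim\mathcal D$ and $y\sim\mu$, and use (4). The first two inequalities give the upper bound in (9). The third, with Jensen's inequality for $\chi$, gives the lower bound. Averaging the first also over $x\sim\mu$ gives $\beta\mathbb E_\mu f\le\kappa P$. □

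*Proof of Theorem 1.* At $\tau=0$ the distortion is $1\le2\kappa$, so assume $\tau>0$. By Lemma 3, $\beta\mathbb E_qf\ge P+Y$. As $V\ge\mathbb E_\mu f>0$, it suffices to show that

$$\beta V\le2\kappa(P+Y).\tag{11}$$

Every choice of $q$ either satisfies the hypothesis of Lemma 2 or is supported on $\arg\max r$ (Appendix A).

**Weak tilt: $\lambda\le1$.** Lemma 2 gives $\tau\le Y$. Apply (6) to $f$ itself. Since $e^v\le1+2v$ on $[0,1]$,

$$V\le\tau+\log\mathbb E_\mu e^f\le\tau+2\mathbb E_\mu f.$$

Using $\beta=\kappa h(\beta)\le2\kappa$ and $\beta\mathbb E_\mu f\le\kappa P$, we obtain $\beta V\le2\kappa(\tau+P)$, and (11) follows.

**Strong tilt: $\lambda>1$, or $q$ supported on $\arg\max r$.** If $\lambda>1$, Lemma 2 gives $S\le Y+\tau/\lambda\le2Y$. If $q$ is supported on $\arg\max r$, then $s$ is maximal and nonnegative on its support by (4). Thus $0\le S=\mathbb E_qs\le Y$, and again $S\le2Y$. Averaging the upper bound in (9) under a policy attaining $V$ gives

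$$\beta V\le\kappa(2P+S)\le2\kappa(P+Y).\qquad\square$$

## 5 Conclusion

When comparisons are drawn from the reference policy, unclipped population RLHF satisfies the Borda bound $2\kappa(\beta)$ at every KL budget. The proof becomes short once the best win score is bounded only for strong tilts, where no error term is needed. For weak tilts, the budget bounds the attainable utility directly. The exact value of $D^\star(\beta,\tau)$ at a fixed temperature is not determined here.

## A Standard Optimality Conditions

**The reward.** The function $\mathcal L$ depends only on reward differences. Since $0<p_{xy}<1$, it tends to $-\infty$ when any difference diverges, so a finite maximizer exists. Using $p_{yx}=1-p_{xy}$, at a maximizer we have

$$0=\frac{\partial\mathcal L}{\partial r_x}=2\mu_x\sum_y\mu_y\big[p_{xy}-\sigma(r_x-r_y)\big].$$

As $\mu_x>0$, this is (4).

**The policy.** Let $M=\arg\max r$ and $\tau^\star=-\log\mu(M)$. If $\tau\ge\tau^\star$, then $\mu(\cdot\mid M)$ is feasible, so every reward maximizer $q$ is supported on $M$. This includes $\tau=\infty$ and constant rewards.

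Suppose instead that $0<\tau<\tau^\star$. The divergence $\mathrm{KL}(\mu^{\lambda r}\|\mu)$ is continuous in $\lambda$, vanishes at $\lambda=0$, and tends to $\tau^\star$ as $\lambda\to\infty$. It therefore equals $\tau$ for some $\lambda>0$. Any $q$ in (2) has at least the expected reward of $\mu^{\lambda r}$ and at most its divergence. The equality case of (6), with $g=\lambda r$, forces $q=\mu^{\lambda r}$.
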